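# The Price of Temporal Decomposition and the Server Trade-Off in Temporal Bin Packing with Fire-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the temporal bin packing problem with fire-ups (TBPP-FU), jobs with integer sizes and fixed activity intervals are assigned to servers of capacity $C$. The objective is the number of servers plus $\gamma$ times the number of switch-on processes. Martinovic and Strasdat showed that solving the parts of an instance independently can be suboptimal even if they are separated by idle time. We determine how much can be lost. For $m$ parts and unrestricted capacity, the worst-case ratio is exactly $m(1+\gamma)/(1+m\gamma)$. For fixed $C$, it is at most $1+(1-1/C)(m-1)/(1+m\gamma)$, with equality under worst-case tie-breaking whenever $1/\gamma$ is an integer. These results rest on two structural theorems. The first characterizes all trade-off curves between servers and fire-ups when the capacity may be chosen freely. The second states that, if $p$ servers suffice for feasibility, an optimal solution never uses more than $(p-1)C+1$ servers, and that this is best possible for all $p$ and $C$. If no size exceeds $c$, the worst-case factor on the number of servers is $\Theta(C/(C-c+1))$.

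*Keywords:* Cutting and Packing, Temporal Bin Packing Problem, Fire-Ups, Decomposition, Worst-Case Analysis

## 1. Introduction

The operator of a data center pays for the servers that have to be provided and for the way they are run. The *temporal bin packing problem (TBPP)* models the first cost: jobs occupy capacity during given time intervals, and as few servers as possible shall be used, see [4, 5]. Aydin, Muter and Birbil [2] added the number of switch-on processes, or *fire-ups*, with a weight $\gamma>0$. Most work on the resulting TBPP-FU concerns integer programming formulations and their reduction [10, 11, 12]. On the theoretical side, several heuristics are known to be arbitrarily bad [9].

Two earlier observations concern the conflict between the objectives. First, an optimal solution uses the minimum number of servers if $\gamma\le 1/n$, where $n$ is the number of jobs, but it need not do so for larger weights [2]. Second, Martinovic and Strasdat [8, Theorem 3] gave an instance with two parts, separated by idle time, whose optimal solutions combine to a schedule of value 19, whereas the optimum is 18. The second part needs six servers anyway, and the first part can use them to save a fire-up.

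Their example does not tell us whether decomposition loses a few percent or a large factor. The answer depends on what additional servers can achieve, and on how many of them can be of any use. To our knowledge, these questions have not been studied. The closest result is the server bound of [11], which is computed from a heuristic solution of the given instance. We obtain the following results:

- We characterize the functions that map a number of servers to the minimum number of fire-ups. If the capacity is unrestricted, two elementary conditions are necessary and sufficient. (→ Sect. 3)
- We find the exact maximum, over all instances and weights, of the number of servers in an optimal solution, in terms of the capacity $C$ and the TBPP optimum. For sizes at most $c$, we determine the worst-case factor up to an absolute constant. These bounds depend neither on the number of jobs nor on the time horizon. (→ Sect. 4)
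- We determine the worst-case loss of temporal decomposition for every $\gamma$ and every number of parts when $C$ is unrestricted. We also determine it for each fixed $C$ when $1/\gamma$ is an integer. For the parameters of the example in [8], it is $11/9$. (→ Sect. 5)

## 2. Preliminaries and Basic Notions

An instance $E$ consists of a capacity $C\in\mathbb N$ and a nonempty set $I$ of $n$ items. Item $i$ has a size $c_i\in\{1,\dots,C\}$ and an interval $[s_i,e_i)$ with integer endpoints. We call $[t,t+1)$ *slot* $t$ and write $I_t$ for the set of items active in it. The *load* of a set of items in slot $t$ is the total size of its members in $I_t$. The maximum load of $I$ is denoted by $L$.

A *schedule* assigns every item to one server so that no server ever has load above $C$. A server is fired up at time $t$ if it carries an item in slot $t$ but none in slot $t-1$. The value of a schedule with $k$ servers and $F$ fire-ups is $k+\gamma F$, and $z^\star$ denotes the optimal value.

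**Definition 1.** *Let $k_{\min}$ be the minimum number of servers of a schedule. For $k\ge k_{\min}$, let $f(k)$ be the minimum number of fire-ups of a schedule with at most $k$ servers. Let $k_{\max}$ be the smallest $k$ at which $f$ attains its minimum. The sequence $f(k_{\min}),\dots,f(k_{\max})$ is the* profile *of $E$.*

Thus $k_{\min}$ is the TBPP optimum, and $L\le Ck_{\min}$. For any $\gamma>0$, an optimal solution has $k$ servers and $f(k)$ fire-ups for some $k\in\{k_{\min},\dots,k_{\max}\}$. For $\gamma\ge n$, it has exactly $k_{\max}$ servers. Hence $k_{\max}$ is the largest number of servers that is optimal for some weight.

As is customary in busy time scheduling, see [3], we split the work of a server into uninterrupted periods.

**Definition 2.** *A* run *is a nonempty set of items whose load never exceeds $C$ and whose intervals have an interval as their union. This union is the* span *of the run, and the run is* active *in the slots of its span. The* width *of a partition of $I$ into runs is the largest number of runs active in one slot. A partition with the fewest possible runs is a* minimum partition.

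**Lemma 1.** *The value $f(k)$ is the minimum number of runs in a partition of width at most $k$. Consequently, $k_{\max}$ is the smallest width of a minimum partition, and $f(k_{\max})\ge k_{\max}$.*

*Proof.* The maximal busy periods of a schedule with $k$ servers and $F$ fire-ups give a partition into $F$ runs of width at most $k$. Conversely, the spans of a partition of width at most $k$ can be colored with $k$ colors so that spans of equal color are disjoint. Taking the colors as servers causes at most one fire-up per run. Finally, the width of a partition is at most its number of runs. □

**Example 1.** *The first part of the instance in [8, Theorem 3] has $C=3$. It contains three items of size 3 on $[1,2)$, three of size 1 on $[1,4)$, and three of size 2 on $[3,4)$. Its profile is $f(4)=f(5)=7$, $f(6)=6$. The fifth server is useless unless a sixth one is available, so profiles need not be convex.*

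## 3. A Characterization of the Profiles

We show that the effect in Example 1 can occur over any range of server numbers and with any magnitude. For $r\ge2$ and $C\ge r^2$, a *gate of order $r$* consists of the following items, possibly shifted in time.

| item | indices | interval | size |
|---|---|---|---|
| $a_i$ | $1\le i\le r$ | $[0,2i)$ | $i$ |
| $y_i$ | $1\le i\le r-1$ | $[2i-1,2i)$ | $C-i$ |
| $b_i$ | $1\le i\le r-1$ | $[2i,2r)$ | $r$ |
| $w$ | | $[1,2r-1)$ | $1$ |

We use two partitions of a gate into runs.

- **Wide mode:** Take $\{a_i,y_i,b_i\}$ for $i<r$, and $\{a_r,w\}$. Each of these $r$ runs has span $[0,2r)$.
- **Narrow mode:** All items $a_i$ and $b_i$ form one run, with span $[0,2r)$ and load at most $r^2$. The items $w,y_1,\dots,y_{r-1}$ form a second run.

The next lemma says that a gate cannot be passed without a new run unless $r$ runs are active.

**Lemma 2.** *Consider an instance whose items meeting $[0,2r)$ are exactly those of a gate of order $r$, together with a partition into runs. If no span starts in the open interval $(0,2r)$, then $a_1,\dots,a_r$ lie in $r$ different runs.*

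*Proof.* Let $R_i$ be the run containing $y_i$. We prove $a_i\in R_i$ by induction on $i$. By assumption, $R_i$ is active in slot 0, so it contains some $a_j$. The case $j>i$ is impossible, because then $a_j$ overlaps $y_i$ and $j+C-i>C$.

Suppose that $j<i$. By induction, $R_i=R_j$. The items $a_j$ and $y_j$ fill this run in slot $2j-1$, and both end at time $2j$. Since the run is also active in slot $2j$, it contains an item starting at time $2j$. The only such item is $b_j$. But $b_j$ overlaps $y_i$, and $r+C-i>C$. Hence $j=i$.

Finally, $a_i$ and $y_i$ fill $R_i$ in slot $2i-1$, so $R_i$ contains no $a_l$ with $l>i$. □

**Theorem 3.** *Let $1\le p\le q$, and let $\varphi_p\ge\dots\ge\varphi_q$ be integers, with $\varphi_{q-1}>\varphi_q$ if $p<q$. There is an instance with*

$$k_{\min}=p,\qquad k_{\max}=q,\qquad f(k)=\varphi_k\quad(p\le k\le q)$$

*if and only if (i) $\varphi_q\ge q$ and (ii) $p\ge2$ or $q=1$. In that case, one can take $C=q^2$.*

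*Proof.* Condition (i) is necessary by Lemma 1. If one server suffices, then each component of the union of all item intervals gives one run. No partition has fewer runs, so $k_{\max}=1$. Hence (ii) is necessary, too.

For the converse, let $C=q^2$. The instance starts with $p$ items of size $C$ in one common slot. They are followed by $\varphi_{r-1}-\varphi_r+1$ gates of order $r$ for each $r=p+1,\dots,q$. The gates are arranged by nondecreasing order, and each one starts exactly when the preceding part ends. At the end, we add $\varphi_q-q$ items, each separated from all other items by idle time. For $p\le k\le q$, the number of gates of order greater than $k$ is $g(k)=\varphi_k-\varphi_q+q-k$. Therefore

$$k+g(k)+(\varphi_q-q)=\varphi_k. \tag{1}$$

*Upper bound.* Fix $k\in\{p,\dots,q\}$. Use the wide mode for the gates of order at most $k$. Since the orders do not decrease, their runs and the $p$ initial items can be concatenated into $k$ runs. Use the narrow mode for the other $g(k)$ gates. Their first runs are appended to one of the $k$ existing runs, and their second runs remain separate. By (1), there are $\varphi_k$ runs in total. The width is $k$, because $k\ge2$ whenever there is a gate. Thus $f(k)\le\varphi_k$, and the initial items show that $k_{\min}=p$.

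*Lower bound.* Consider a partition of width at most $k$, where $k\ge p$. Call a gate *charged* if a span starts in its interior. If all gates are charged, there are at least $p+g(p)+\varphi_q-q=\varphi_p$ runs.

Otherwise, let $r$ be the order of the last uncharged gate. By Lemma 2, there are $r$ runs active in its first slot, so $r\le k$. At least $g(r)$ gates follow, and each contributes a further run. Counting the isolated items as well, we obtain at least $\varphi_r$ runs by (1).

In both cases, there are at least $\varphi_{\min\{k,q\}}$ runs. This proves the stated values of $f$ and shows that $k_{\max}=q$. □

In particular, there are instances that fit on two servers and gain nothing from servers $3,\dots,q-1$, while server $q$ saves an arbitrarily prescribed number of fire-ups.

## 4. Bounds on the Number of Servers

In Theorem 3, the capacity grows with $q$. We now ask how far apart $k_{\min}$ and $k_{\max}$ can be for a given capacity. For an integer $c\in\{1,\dots,C\}$ that bounds all item sizes from above, put

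$$\lambda:=\frac{C}{C-c+1}.$$

We start with two families of instances, one with large items and one with small items.

**Example 2.** *Let $c>C/2$ and $p\ge1$. Then $k_{\min}=p$ and $k_{\max}=K:=(p-1)\lfloor\lambda\rfloor+1$ can occur.*

For $i=1,\dots,K$, take items $x_i$ on $[-2i,-2i+1)$ and $y_i$ on $[2i-1,2i)$, both of size $c$. Add an item $b_i$ on $[-2i+1,2i-1)$ of size $C-c+1\le c$. One server can process $b_1$ together with all $x_i$ and $y_i$, and $p-1$ servers suffice for the other $b_i$. Slot 0 requires $p$ servers, so $k_{\min}=p$.

A run containing $x_i$ and $x_j$ with $j>i$ would be active in slot $-2i-1$. It would then contain some $b_l$ with $l>i$, which does not fit together with $x_i$. Symmetrically, no run contains two of the $y_i$. Hence a run contains at most two of the $2K$ items $x_i,y_i$, and it contains two only if it is active in slot 0. This gives $f(k)\ge 2K-\min\{k,K\}$. The runs $\{x_i,b_i,y_i\}$ show that $f(K)=K$, so $k_{\max}=K$.

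**Example 3.** *Let $C=dc$ for an integer $d\ge2$, and let $h\in\mathbb N$. Then $k_{\min}=h(C-c+1)$ and $k_{\max}=K:=hC=\lambda k_{\min}$ can occur.*

Take $K$ long items of size 1 on $[0,2K)$. In each of the $K$ slots $0,2,\dots,2K-2$, add $K(d-1)$ short items of size $c$ that occupy only this slot. The long items fill $h$ servers, and the short items of one slot fill $h(C-c)$ servers. This gives the value of $k_{\min}$.

There is a partition into $K$ runs, each with one long item. On the other hand, a run with a long item holds at most $d-1$ short items per slot. If the width is less than $K$, each of the $K$ slots therefore needs a run without a long item, and such a run is confined to its slot. This gives more than $K$ runs, so $k_{\max}=K$.

If the sizes are unrestricted, Example 2 is extremal.

**Theorem 4.** *Every instance satisfies*

$$k_{\max}\le\max\{1,L-C+1\}\le(k_{\min}-1)C+1.$$

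*For all values of $C$ and $k_{\min}$, there is an instance with equality throughout.*

*Proof.* Consider a minimum partition of width $K\ge2$, and $K$ runs that are active in a common slot. Let $u$ be the latest start and $v$ the earliest end of their spans. Choose one of these runs starting at $u$ and one ending at $v$. If the two choices coincide, replace the second by any other of the $K$ runs.

The two chosen spans intersect exactly in $[u,v)$. By minimality, the union of the two runs is not a run, so its load is at least $C+1$ in some slot of $[u,v)$. The other $K-2$ runs are active in this slot as well. Hence $L\ge C+K-1$. Together with $L\le Ck_{\min}$, this proves the inequalities. Example 2 with $c=C$ attains them. □

To exploit a smaller value of $c$, merging two runs is not enough. We rebuild the schedule throughout a time window, using two standard tools. The first is a consequence of the existence of balanced interval colorings [1, 6], and the second is the list scheduling argument of Graham [7]. We include their short proofs.

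Let $W=\{u,\dots,v\}$ be a set of consecutive slots. A *chain* is an inclusion-minimal set of items that covers every slot of $W$. By minimality, a chain has exactly one item active in $u$, exactly one active in $v$, and at most two active in any slot.

**Lemma 5.** *Let $r\in\mathbb N$.*

*(a) A set of items that covers every slot of $W$ at least $r$ times contains $r$ disjoint chains.*

*(b) A subset of $I$ with sizes at most $\sigma$ can be split into $r$ classes whose loads never exceed $\lceil L/r\rceil-1+\sigma$.*

*Proof.* (a) Scan $W$ from left to right and maintain $r$ families, each with one current active item. When a family needs a new item, at most $r-1$ active items have been used, so an unused one is available. At the end, delete redundant items.

(b) Process the items by nondecreasing starting time. Put each item into a class of least load at its start. Before the insertion, this load is an integer smaller than $L/r$. The claim follows because loads increase only at starting times. □

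We choose the window so that few items are active at its ends. Let $M\in\mathbb N$, and let $t$ be a slot with $|I_t|>M$. Let $u<t<v$ be the nearest slots on either side with $|I_u|\le M$ and $|I_v|\le M$. Add $M-|I_u|$ dummy items of size 0 on slot $u$, and $M-|I_v|$ on slot $v$. Let $J$ be the set of all real and dummy items that are active somewhere in $W=\{u,\dots,v\}$.

Then $J$ covers every slot of $W$ at least $M$ times, and it covers $u$ and $v$ exactly $M$ times. We call a partition of $J$ into runs *separating* if no run contains two items active in $u$ or two items active in $v$.

**Lemma 6.** *If $J$ has a separating partition into $Q$ runs, then every minimum partition of $I$ has at most $Q$ runs active in slot $t$.*

*Proof.* Fix a minimum partition, and let $\mathcal R$ be the set of its runs that meet $W$. It suffices to repartition the items of these runs into at most $Q$ runs, since minimality then gives $|\mathcal R|\le Q$.

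Start with the separating partition. For $R\in\mathcal R$, let $R^-:=\{i\in R: e_i\le u\}$. If $R^-\neq\emptyset$, then $R$ is active in slot $u$. Choose an item $\ell(R)\in R\cap I_u$ with earliest start. Every slot of the span of $R$ before $u$ is covered by $R^-$ or by an item of $R\cap I_u$. In the latter case, it is also covered by $\ell(R)$. Hence the union of the intervals of $R^-\cup\{\ell(R)\}$ is an interval. We add $R^-$ to the new run containing $\ell(R)$.

This new run has no other item active in $u$. It therefore receives no second set of this kind, and all its items that are active before $u$ belong to $R$. So the capacity is respected. The items starting after slot $v$ are attached symmetrically.

Finally, delete the dummies. A dummy is the only item of its run in the first or last slot of the span, so its deletion leaves a run or the empty set. □

**Theorem 7.** *Suppose that no item is larger than $c$.*

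*(a) We have $k_{\max}\le(2\lambda+15)\,k_{\min}$.*

*(b) If $3c\le C$, then $k_{\max}\le\left\lceil \dfrac{L}{C-3c+1}\right\rceil\le\left\lceil\dfrac{C}{C-3c+1}\,k_{\min}\right\rceil$.*

*Proof.* We bound the number of runs of a minimum partition that are active in an arbitrary slot $t$. In each part, we choose a number $M$ not exceeding the asserted bound. If $|I_t|\le M$, there is nothing to prove. Otherwise, we form $W$ and $J$ as above and apply Lemma 6.

(a) Put $p:=k_{\min}$ and $\hat c:=\max\{c,C/2\}$. Call an item *light* if its size is at most $(C-\hat c)/2$. In particular, dummies are light. Let $H$ be the largest number of non-light items in one slot, and let $B$ be the largest number of items greater than $C/2$ in one slot. Set $M:=H+7p$. We partition $J$ in four steps.

1. The light items cover every slot of $W$ at least $7p$ times. Select $7p$ disjoint chains of light items, called *hosts*. Each host has load at most $C-\hat c$.

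2. The remaining items of size at most $C/2$ cover every slot of $W$ at least $r:=\max\{0,M-14p-B\}$ times. Select $r$ disjoint chains from them. Each has load at most $C$ and is therefore a run.

3. Exactly $M-7p-r$ items active in $u$ are still unused, and the same holds for $v$. Make each of these items a run of its own.

4. All remaining items lie strictly between the slots $u$ and $v$. Since $p$ servers suffice, no slot contains more than $3p$ items greater than $C/4$. The remaining items of this kind can thus be split into $3p$ classes of pairwise disjoint intervals. By Lemma 5(b), the others can be split into $4p$ classes of load at most $L/(4p)+C/4\le C/2$. All $7p$ classes have load at most $\hat c$. Add one class to each host.

The result is a separating partition. Since $M-7p-r\le 7p+B$, its number of runs is at most

$$7p+r+2(M-7p-r)=M+(M-7p-r)\le H+14p+B. \tag{2}$$

If $c>C/2$, every non-light item has size at least $(C-c+1)/2$. Hence $H\le2\lambda p$, and clearly $B\le p$. If $c\le C/2$, then $H\le3p$ and $B=0$, so (2) is at most $17p$. As $\lambda\ge1$, the claim follows in both cases.

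(b) Set $M:=\lceil L/(C-3c+1)\rceil$ and select $M$ disjoint chains from $J$. Each has load at most $2c$, and together they contain all items active in $u$ or $v$. By Lemma 5(b), the other items of $J$ can be split into $M$ classes of load at most $C-2c$. Adding one class to each chain gives a separating partition into $M$ runs. □

**Remark 8.** *For every pair $(C,c)$, we obtain*

$$\lfloor\lambda\rfloor\ \le\ \sup_E\frac{k_{\max}}{k_{\min}}\ \le\ 2\lambda+15,$$

*where $E$ ranges over the instances with capacity $C$ and sizes at most $c$. The lower bound follows from Example 2 if $c>C/2$ and is trivial otherwise. In two situations, the results are more precise.*

- *Suppose that $c>C/2$ and that no size lies in $((C-c)/2,\,C-c]$. Then $H\le\lfloor\lambda\rfloor p$, so (2) gives the factor $\lfloor\lambda\rfloor+15$. Example 2 satisfies this assumption.*
- *Suppose that $c$ divides $C$ and $2\le c\le C/4$. By Example 3 and Theorem 7(b), the asymptotic worst-case factor for large $k_{\min}$ is $1+\Theta(c/C)$.*

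## 5. The Price of Temporal Decomposition

Let $E$ consist of *blocks* $E_1,\dots,E_m$, where consecutive blocks are separated by at least one slot without any item. No run meets two blocks. Writing $f_j$ for the function $f$ of block $E_j$, we obtain from Lemma 1 that

$$z^\star=\min_{k\ge k_{\min}(E)}\Big\{k+\gamma\sum_{j=1}^m f_j(k)\Big\}. \tag{3}$$

Temporal decomposition instead chooses an optimal solution of each block, say with $k_j$ servers and $F_j$ fire-ups. Reusing the servers from block to block gives the value

$$z_{\rm dec}=\max_j k_j+\gamma\sum_{j=1}^mF_j.$$

**Definition 3.** *The* price of temporal decomposition *$\Pi(m,\gamma,C)$ is the supremum of $z_{\rm dec}/z^\star$ over all instances with capacity $C$ and $m$ blocks, and over all choices of optimal block solutions.*

**Lemma 9.** *If every block satisfies $k_{\max}(E_j)\le\rho\,k_{\min}(E_j)$, then*

$$\frac{z_{\rm dec}}{z^\star}\le1+\Big(1-\frac1\rho\Big)\frac{m-1}{1+m\gamma}.$$

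*Proof.* Let $K$ attain the minimum in (3). Put $K_j:=\min\{K,k_{\max}(E_j)\}$ and $S:=\sum_jK_j\le mK$. By Lemma 1, we have $f_j(K)=f_j(K_j)\ge K_j$, so $z^\star\ge K+\gamma S$.

The optimality of the block solutions gives $k_j+\gamma F_j\le K_j+\gamma f_j(K)$. Moreover, $k_j\ge k_{\min}(E_j)\ge K_j/\rho$. Choose $l$ with $k_l=\max_jk_j$. Using $K_l\le K$ in the last step, we find

$$z_{\rm dec}-z^\star\le k_l-K+\sum_j(K_j-k_j)=(K_l-K)+\sum_{j\ne l}(K_j-k_j)\le\Big(1-\frac1\rho\Big)(S-K).$$

The quotient $(S-K)/(K+\gamma S)$ increases with $S$ and equals $(m-1)/(1+m\gamma)$ at $S=mK$. □

**Theorem 10.** *For all $m\in\mathbb N$ and $\gamma>0$,*

$$\sup_{C}\,\Pi(m,\gamma,C)=1+\frac{m-1}{1+m\gamma}=\frac{m(1+\gamma)}{1+m\gamma}.$$

*The value remains the same if ties between optimal block solutions are broken in the most favorable way.*

*Proof.* The upper bound follows from Lemma 9. For the lower bound, let $K$ be large and put $D:=\lceil(K-2)/\gamma\rceil-1\ge1$. Theorem 3 provides a block with

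$$f(2)=\dots=f(K-1)=K+D,\qquad f(K)=K,\qquad k_{\min}=2,\qquad k_{\max}=K.$$

Since $\gamma D<K-2$, every optimal solution of this block has two servers and $K+D$ fire-ups.

Take $m-1$ copies of it, and one block consisting of $K$ items of size $C$ in a common slot. Then $z^\star=K(1+m\gamma)$ and $z_{\rm dec}=z^\star+(m-1)\gamma D$. The claim follows because $\gamma D/K\to1$ as $K\to\infty$. □

For a fixed capacity, gates of large order are not available. We use several linked layers of the nested structure from Example 2 instead.

**Theorem 11.** *For all $m,C\in\mathbb N$ and $\gamma>0$,*

$$\gamma\Big\lfloor\frac1\gamma\Big\rfloor\Big(1-\frac1C\Big)\frac{m-1}{1+m\gamma}\ \le\ \Pi(m,\gamma,C)-1\ \le\ \Big(1-\frac1C\Big)\frac{m-1}{1+m\gamma}.$$

*In particular, the upper bound is exact if $1/\gamma$ is an integer.*

*Proof.* By Theorem 4, we may take $\rho=C$ in Lemma 9. This gives the upper bound. The lower bound is trivial for $\gamma>1$, so assume $\mu:=\lfloor1/\gamma\rfloor\ge1$. For $h\in\mathbb N$, put $K:=hC$ and $T:=2K+2$. Consider the block with the following items:

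- an item $x_{l,i}$ of size $C$ on slot $lT+2i$, for $0\le l\le\mu$ and $1\le i\le K$;
- an item $b_{l,i}$ of size 1 on $[lT-2i+1,\,lT+2i)$, for $1\le l\le\mu$ and $1\le i\le K$;
- two items of size $C$ on each of the *central slots* $T,2T,\dots,\mu T$.

The item $b_{l,i}$ extends exactly from the end of $x_{l-1,K+1-i}$ to the start of $x_{l,i}$. We claim that

$$f(k)\ge(\mu+1)K+2\mu-\mu(k-2)\qquad\text{for all }k\ge k_{\min}, \tag{4}$$

with equality for $k=K+2$ and for $k=h+2$.

*Proof of (4).* No item ends at the start of a central slot or starts at its end. So each of the $2\mu$ central items forms a run by itself.

Next, no run contains both $x_{l,i}$ and $x_{l,j}$ with $i<j$. Since $x_{l,i}$ fills the capacity, such a run would need an item starting exactly at the end of $x_{l,i}$. For $l=\mu$ there is none, and for $l<\mu$ the only one is $b_{l+1,K+1-i}$, which overlaps $x_{l,j}$.

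Consequently, a run with $\nu\ge1$ of the items $x_{l,i}$ is active in at least $\nu-1$ central slots. If the width is at most $k$, then at most $k-2$ such runs are active in each central slot. Summing $\nu-1$ over these runs shows that there are at least $(\mu+1)K-\mu(k-2)$ of them. This proves (4).

*Equality for $k=K+2$.* Join every $b_{l,i}$ to the two items $x_{l-1,K+1-i}$ and $x_{l,i}$. Together with the central items, this gives $K+2\mu$ runs and width $K+2$.

*Equality for $k=h+2$.* For $1\le l\le\mu$ and $1\le g\le h$, combine the $C$ items $b_{l,i}$ with $(g-1)C<i\le gC$ into a *bundle*. It has load at most $C$ and the same span as $b_{l,gC}$. Join it to $x_{l-1,K+1-gC}$ and $x_{l,gC}$, and leave all items not involved as single runs. Each bundle merges two runs, so we obtain $(\mu+1)K+2\mu-\mu h$ runs.

In a central slot, $h+2$ runs are active. Now consider a slot $lT+\theta$ with $0<\theta<T$. A bundle $(l,g)$ can be active only if $2gC>\theta$, which holds for $h-\lfloor\theta/(2C)\rfloor$ values of $g$. A bundle $(l+1,g)$ can be active only if $2(h-g)C\le\theta-3$, which holds for at most $\lfloor\theta/(2C)\rfloor+1$ values. No other bundle and at most one item $x_{l,i}$ is active. So the width is $h+2$.

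*Conclusion.* Substituting (4) into $k+\gamma f(k)$ gives a lower bound that is nondecreasing in $k$, since $\gamma\mu\le1$. This bound is attained at $k=h+2$. Hence the block has an optimal solution with at most $h+2$ servers, and this solution has at least

$$f(h+2)=f(K+2)+\mu(K-h)$$

fire-ups. Take $m-1$ copies of the block with this solution, and one block of $K+2$ items of size $C$ in a common slot. Using $K+2$ servers throughout gives

$$z^\star\le U:=K+2+\gamma\big(K+2+(m-1)(K+2\mu)\big),$$

whereas $z_{\rm dec}\ge U+\gamma\mu(m-1)(1-1/C)K$. Since $U/K\to1+m\gamma$ as $h\to\infty$, the lower bound follows. □

If $1/\gamma$ is an integer, the block in this proof has several optimal numbers of servers. The loss occurs, for instance, when ties are broken in favor of fewer servers.

The example in [8] has $(m,\gamma,C)=(2,1,3)$ and ratio $19/18$. Theorem 11 gives $\Pi(2,1,3)=11/9$. For $\gamma=1$, the price rises to $4/3$ if the capacity is unrestricted, and to $2$ if the number of blocks is unrestricted as well.

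**Remark 12.** *Remark 4 of the preprint [8] states that decomposition is possible for $\gamma\le1/n$. For such weights, independent solution of the blocks does give the optimal number of servers, but it need not give the optimal value. Indeed, the block of Example 1 has four servers and seven fire-ups in its optimum for every $\gamma<2$. Together with the second block of [8], which needs six servers and six fire-ups, we obtain $z_{\rm dec}=6+13\gamma$ and $z^\star=6+12\gamma$.*

**Remark 13.** *Formula (3) is an exact substitute for temporal decomposition. By Theorem 4, it needs to be evaluated for at most $(C-1)(k_{\min}(E)-1)+1$ values of $k$, and Theorem 7 can reduce this range. For each $k$, the blocks are solved independently, and the results serve for all weights $\gamma$.*

## 6. Conclusions

We have quantified the failure of temporal decomposition for the TBPP-FU. Over all capacities, the worst-case ratio for $m$ blocks is $m(1+\gamma)/(1+m\gamma)$, which tends to $1+1/\gamma$ as $m$ grows. The underlying trade-off between servers and fire-ups is arbitrary, apart from two elementary conditions, when the capacity is unrestricted. For a given capacity, its length is limited by an exact bound. With sizes at most $c$, the worst-case factor on the number of servers has order $C/(C-c+1)$.

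Two gaps remain. For fixed $C$ and non-integer $1/\gamma$, the bounds of Theorem 11 do not coincide in general. For $C/2<c<C$, we do not know whether the term $2\lambda$ in Theorem 7(a) can be replaced by $\lambda$ without the assumption on the sizes made in Remark 8.
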